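# A Short Proof of the Existence of Optimal Inclusion and Crack Shapes in Elastic Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a plane, linearly elastic body containing a rigid inclusion and, at a positive distance from it, a crack with nonpenetrating faces. Part of the inclusion boundary is a graph chosen from a bounded, weakly closed subset of $H_0^2(0,1)$. Khludnev, Leugering and Specovius-Neugebauer proved that the derivative of the energy with respect to the crack length attains its maximum over these shapes. We prove this theorem with a single comparison function, without passing to the limit in a variational inequality. The argument also shows that the displacement is locally Hölder continuous, with exponent $1/2$, in the uniform distance between the graphs. The same idea yields their theorem on cracks of variable shape with a common straight segment at the tip. Their theorem on elastic inclusions is included for completeness.

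**Keywords** Rigid inclusion · Crack · Nonpenetration condition · Energy release rate · Shape optimization

## 1 Introduction

An inclusion changes the stresses at the tip of a nearby crack, so its shape can be used to influence whether the crack grows. By the Griffith criterion, the quantity to be controlled is the derivative of the energy with respect to the crack length. Control of cracks by applied forces was studied in [1, 2]. For models which forbid the crack faces to overlap, see [3]; optimal crack shapes in such models were considered in [4, 5]. Khludnev, Leugering and Specovius-Neugebauer [6] proved that an optimal shape of a rigid inclusion exists [6, Theorem 4.1], together with companion results for cracks and elastic inclusions [6, Theorems 5.1 and 6.1]. Later work treats thin inclusions [7], the radius of a circular inclusion [8], and the location and shape of an inclusion in a contact problem [9].

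The difficulty is to show that the displacement depends continuously on the shape in the strong $H^1$ topology, although the set of admissible displacements moves. In [6], the variational inequality is transformed to a reference configuration and expanded. A weak limit of solutions is extracted and shown to be admissible, every test function is approximated, the limit is identified, and the convergence is then shown to be strong. The shortest alternative known to us is Mosco's convergence theorem [10]. It packages some of these steps, but one must still prove that weak limits are admissible and that every test function can be approximated.

We replace these steps by one comparison. Given two inclusions at distance $t$, take the solution with the *lower* energy and enlarge its rigid zone by $t$. This costs $O(t)$ in energy. The new field is admissible for both inclusions and almost minimizes both problems. Hence it lies within $O(\sqrt t)$ of both solutions.

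The tools are known. Square-root estimates in the Hausdorff distance were obtained by variational methods for linear Dirichlet problems by Savaré and Schimperna [11]. Maps close to the identity which push one domain into another are familiar from spectral stability; see Burenkov and Davies [12]. Our contribution is the choice of comparison functions which respect the rigidity and nonpenetration constraints, and the resulting short proof.

The paper is arranged as follows. Section 2 states the equilibrium problem. Section 3 contains the comparison argument, and Sect. 4 deduces the main theorem. Sections 5 and 6, which are not needed for the main theorem, treat crack shapes and elastic inclusions.

## 2 The Equilibrium Problem

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary $\Gamma$. The crack $\gamma$ is a simple arc, of class $C^1$ up to its endpoints, with $\bar\gamma\subset\Omega$. Put $\Omega_\gamma=\Omega\setminus\bar\gamma$. The rigid inclusion is a domain $\omega$ with $C^1$ boundary and $\bar\omega\subset\Omega_\gamma$. Let $\nu$ be a unit normal to $\gamma$, and let $[v]=v^+-v^-$ be the jump across $\gamma$, where $\nu$ points to the side $+$.

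The load is $f\in C^1(\bar\Omega)^2$. The strain and stress are $\varepsilon_{ij}(v)=\frac12(v_{i,j}+v_{j,i})$ and $\sigma(v)=A\varepsilon(v)$, where the elasticity tensor $A$ is constant, symmetric and positive definite. Repeated indices are summed. We denote by $R$ the three-dimensional space of rigid displacements $\rho(x)=d(x_2,-x_1)+(c_1,c_2)$, regarded as fields on all of $\Omega$. They satisfy $\varepsilon(\rho)=0$.

Let $H^1_\Gamma(\Omega_\gamma)$ consist of the functions in $H^1(\Omega_\gamma)$ which vanish on $\Gamma$. We write $\|\cdot\|$ for the $H^1$ norm on the cracked domain, and set

$$a(v,w)=\int_{\Omega_\gamma}\sigma(v):\varepsilon(w),\qquad \Pi(v)=\frac12a(v,v)-\int_{\Omega_\gamma}f\cdot v,$$

$$K=\{v\in H^1_\Gamma(\Omega_\gamma)^2 \mid [v]\cdot\nu\ge0\text{ on }\gamma,\ \ v=\rho\text{ on }\omega\text{ for some }\rho\in R\}.$$

For $v\in K$, the inclusion contributes nothing to $a(v,v)$. Thus $\Pi$ is the energy used in [6], and $\omega$ enters the problem only through $K$.

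We use Korn's inequality in the cracked domain (see, e.g., [3]): there is $\kappa>0$, depending only on $\Omega$, $\gamma$ and $A$, such that

$$a(v,v)\ge2\kappa\|v\|^2\quad\forall v\in H^1_\Gamma(\Omega_\gamma)^2.\tag{1}$$

The equilibrium displacement is the unique minimizer $u$ of $\Pi$ on the closed convex set $K$. Equivalently,

$$u\in K,\qquad a(u,v-u)\ge\int_{\Omega_\gamma}f\cdot(v-u)\quad\forall v\in K.\tag{2}$$

From $\Pi(u)\le\Pi(0)=0$ and (1), we get

$$\|u\|\le\kappa^{-1}\|f\|_{L^2(\Omega)}.\tag{3}$$

Expanding $\Pi$ about $u$ and using (1) and (2), we get

$$\kappa\|v-u\|^2\le\Pi(v)-\Pi(u)\quad\forall v\in K.\tag{4}$$

## 3 Comparison of Two Rigid Inclusions

Fix the crack and let $\Xi\subset H_0^2(0,1)$. As in [6], each $\xi\in\Xi$ determines an inclusion $\omega^\xi$ of the kind described in Sect. 2. Its boundary consists of the graph $x_2=\xi(x_1)$, $0\le x_1\le1$, and a part independent of $\xi$. Let $K^\xi$ and $u^\xi$ be the corresponding admissible set and solution.

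We first describe the inclusions near a given $\xi_0\in\Xi$. Since $\partial\omega^{\xi_0}$ is of class $C^1$, its fixed part continues the graph slightly beyond both endpoints. We extend all $\xi\in\Xi$ by this continuation. For small $r>0$, the tube

$$U=\{x\mid -r<x_1<1+r,\ |x_2-\xi_0(x_1)|<r\}$$

lies in $\Omega_\gamma$ and meets $\partial\omega^{\xi_0}$ only in the graph. We suppose that the inclusion lies below the graph; the other case is symmetric. Then, for $\|\xi-\xi_0\|_\infty<r$,

$$\omega^\xi\cap U=\{x\in U\mid x_2<\xi(x_1)\},\qquad \omega^\xi\setminus U=\omega^{\xi_0}\setminus U.\tag{5}$$

Fix $\theta\in C_0^\infty(U)$ such that $\theta\ge0$, and $\theta=1$ wherever $0\le x_1\le1$ and $|x_2-\xi_0(x_1)|\le r/2$.

**Theorem 3.1** *For every $\xi_0\in\Xi$ there are $r_0,C>0$ such that*

$$\|u^\xi-u^\zeta\|\le C\|\xi-\zeta\|_\infty^{1/2}$$

*for all $\xi,\zeta\in\Xi$ within uniform distance $r_0$ of $\xi_0$.*

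*Proof* By symmetry, assume that $\Pi(u^\xi)\le\Pi(u^\zeta)$. Put

$$t=\|\xi-\zeta\|_\infty,\qquad \Phi(x)=x-t\theta(x)e_2,\qquad e_2=(0,1).$$

For sufficiently small $r_0\le r/2$, the map $\Phi$ is a diffeomorphism which preserves $U$ and fixes all points outside $U$. Moreover,

$$\Phi(\omega^\xi\cup\omega^\zeta)\subset\omega^\xi.\tag{6}$$

Indeed, by (5) only points $x\in U$ need checking. A point below the graph of $\xi$ stays below it. If $\xi(x_1)\le x_2<\zeta(x_1)$, then $\theta(x)=1$ and $x_2-t<\xi(x_1)$.

Write $u^\xi=\rho+w$, where $\rho\in R$ and $w=0$ on $\omega^\xi$. The comparison function is

$$z=\rho+w\circ\Phi.$$

It equals $u^\xi$ near $\Gamma\cup\bar\gamma$, and by (6) it equals $\rho$ on both inclusions. Hence $z\in K^\xi\cap K^\zeta$.

We have $\rho=u^\xi$ on the fixed open set $\{x\in U\mid x_2<\xi_0(x_1)-r/2\}$. Since $R$ is finite dimensional, (3) gives $\|\rho\|+\|w\|\le C$. Composition with $\Phi$ therefore changes the energy of $w$ by at most $Ct$ (Lemma 3.1 below). As $\varepsilon(\rho)=0$, it follows that

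$$\Pi(z)-\Pi(u^\zeta)\le\Pi(z)-\Pi(u^\xi)=\Pi(w\circ\Phi)-\Pi(w)\le Ct.$$

Applying (4) in $K^\xi$ and in $K^\zeta$, we find $\|z-u^\xi\|+\|z-u^\zeta\|\le C\sqrt t$. □

It remains to record the change of variables used above.

**Lemma 3.1** *Let $\Phi=\mathrm{id}+V$, where $V\in C^1(\Omega)^2$ has compact support and $|V|+|\nabla V|\le s\le1/2$. Then $\Phi$ is a diffeomorphism of $\Omega$. For $w\in H^1(\Omega_\gamma)^2$, the field $\tilde w=w\circ\Phi\in H^1(\Phi^{-1}(\Omega_\gamma))^2$ satisfies*

$$\big|\|\tilde w\|^2-\|w\|^2\big|+|a(\tilde w,\tilde w)-a(w,w)|\le Cs\|w\|^2,\tag{7}$$

$$|\Pi(\tilde w)-\Pi(w)|\le Cs(\|w\|^2+\|w\|),\tag{8}$$

*where $C$ depends only on $\Omega$, $A$ and $f$.*

*Proof* Extended by zero, $V$ is a contraction. So $\Phi$ is a diffeomorphism of the plane which fixes the complement of $\Omega$. For $y=\Phi(x)$,

$$\nabla\tilde w(x)=\nabla w(y)(I+O(s)),\qquad dx=(1+O(s))\,dy,\qquad f(x)=f(y)+O(s),$$

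uniformly in $x$. Substitution in the integrals gives (7) and (8). □

**Remark 3.1** For the shapes $\lambda\xi$, Theorem 3.1 gives $\|u^{\lambda\xi}-u^0\|=O(|\lambda|^{1/2})$ as $\lambda\to0$. This is [6, Theorem 3.1] with a rate of convergence.

## 4 Optimal Shape of the Rigid Inclusion

Now let $\gamma=(1,2)\times\{2\}$. Fix an open disc $B\subset\Omega$, centered at the tip $(2,2)$ and of radius less than $1$, which is disjoint from the inclusions. One disc serves for all of them, since they coincide in the half-plane $x_1>1$. Take $\eta\in C_0^\infty(B)$ with $\eta=1$ near the tip.

The cost $G(\xi)$ is the derivative, at $\delta=0$, of the minimal energy for the inclusion $\omega^\xi$ and the crack $\gamma^\delta=(1,2+\delta)\times\{2\}$. As in [6], it is expressed by the classical Griffith formula [3, 13]:

$$G(\xi)=g(u^\xi),\qquad g(v)=\int_{B\setminus\bar\gamma}\Big\{\frac12\sigma_{ij}(v)\varepsilon_{ij}(v)\eta_{,1}-\sigma_{ij}(v)v_{i,1}\eta_{,j}-(\eta f_i)_{,1}v_i\Big\}.\tag{9}$$

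This formula concerns one fixed inclusion. Its derivation is recalled in Remark 4.2.

**Theorem 4.1** *Let $\Xi\subset H_0^2(0,1)$ be nonempty, bounded and weakly closed, with inclusions $\omega^\xi$ as in Sect. 3. Then there is $\xi_*\in\Xi$ such that*

$$G(\xi_*)=\sup_{\xi\in\Xi}G(\xi).$$

*Proof* The set $\Xi$ is weakly compact in $H_0^2(0,1)$, hence compact in $C[0,1]$ by the compact embedding. The functional $g$ is the sum of a bounded quadratic form and a bounded linear form on $H^1(\Omega_\gamma)^2$. By Theorem 3.1, $G$ is therefore continuous on $\Xi$ in the uniform norm, and so it attains its maximum. □

**Remark 4.1** The proof applies to any fixed crack as in Sect. 2, straight or curved, and to any cost which is a continuous function of $u^\xi\in H^1(\Omega_\gamma)^2$. The separation of crack and inclusion is used only to choose $U$ and $B$.

**Remark 4.2** For completeness, we recall the usual proof of (9). It requires the crack to be straight only in $B$. For small $|\delta|$, the map $\Phi_\delta(x)=(x_1+\delta\eta(x),x_2)$ takes $\gamma$ onto $\gamma^\delta$. Since the normal is constant in $B$, the map $v\mapsto v\circ\Phi_\delta^{-1}$ takes $K$ onto the admissible set for $\gamma^\delta$. The Jacobian of $\Phi_\delta$ is $1+\delta\eta_{,1}$, and $v_{i,j}$ is transformed into $v_{i,j}-\delta v_{i,1}\eta_{,j}+O(\delta^2)|\nabla v|$. Thus

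$$\Pi(v\circ\Phi_\delta^{-1})=\Pi(v)+\delta g(v)+o(\delta),$$

uniformly for bounded $v$. Let $u_\delta$ minimize the left side over $K$, with minimum $m(\delta)$, so that $u_0=u$. The fields $u_\delta$ are bounded by (1) and (7). Hence $\Pi(u_\delta)\le\Pi(u)+C|\delta|$, and $u_\delta\to u$ by (4). Minimality of $u$ and $u_\delta$ gives

$$\delta g(u_\delta)+o(\delta)\le m(\delta)-m(0)\le\delta g(u)+o(\delta),$$

so $m'(0)=g(u)$.

## 5 Optimal Shape of the Crack

In this section the rigid inclusion $\omega$ is fixed. Let $0<\mu<1$, and let $\Theta\subset H_0^2(1,2)$ be a nonempty, bounded and weakly closed set of functions which vanish on $(2-\mu,2)$. We extend them by zero to $\mathbb R$. The cracks are

$$\gamma^\varphi=\{x\mid x_2=2+\varphi(x_1),\ 1<x_1<2\},\qquad\varphi\in\Theta,$$

and their closures are assumed to lie in $\Omega\setminus\bar\omega$. Let $K^\varphi$ and $u^\varphi$ be the admissible set and the solution. With the upper face taken as positive, nonpenetration means

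$$[v_2]-\varphi'[v_1]\ge0\quad\text{on }\gamma^\varphi.$$

Choose the disc $B\subset\Omega\setminus\bar\omega$ with radius at most $\mu/2$. All the cracks coincide and are straight in $B$. The derivative of the energy for a horizontal extension at $(2,2)$ is therefore $G(\varphi)=g(u^\varphi)$, with the same $g$ for every $\varphi$.

We again transport the solution of lower energy to the other configuration. This time admissibility is restored by opening the crack slightly.

**Lemma 5.1** *For every $\varphi_0\in\Theta$ there are $r_0,C>0$ such that*

$$|G(\varphi)-G(\psi)|\le C\|\varphi-\psi\|_{C^1}^{1/2}$$

*for all $\varphi,\psi\in\Theta$ within $C^1$ distance $r_0$ of $\varphi_0$.*

*Proof* Put

$$U_r=\{x\mid 1-r<x_1<2-\mu/2,\ |x_2-2-\varphi_0(x_1)|<r\},$$

and choose $r$ so that $U_{2r}\subset\Omega\setminus\bar\omega$. Note that $U_r\cap B=\emptyset$. Take $\theta\in C_0^\infty(U_r)$ such that $\theta\ge0$, and $\theta=1$ wherever $1\le x_1\le2-\mu$ and $|x_2-2-\varphi_0(x_1)|\le r/2$.

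Let $r_0\le r/2$ be small and put $t=\|\varphi-\psi\|_{C^1}$. The map

$$\Phi(x)=x+\theta(x)(\varphi-\psi)(x_1)\,e_2$$

takes $\gamma^\psi$ onto $\gamma^\varphi$ and satisfies the assumptions of Lemma 3.1 with $s\le Ct$. Estimate (7), applied with one of the two shapes equal to $\varphi_0$, shows that (1) holds with a common $\kappa$ for all cracks under consideration. The same is then true of (3) and (4).

By symmetry, assume that $\Pi(u^\varphi)\le\Pi(u^\psi)$, and set $w=u^\varphi\circ\Phi$. Then

$$\|w\|\le C,\qquad\Pi(w)\le\Pi(u^\psi)+Ct,\qquad[w_2]-\varphi'[w_1]\ge0\ \text{ on }\gamma^\psi.\tag{10}$$

The vertical reflection $x^*=(x_1,4+2\psi(x_1)-x_2)$ in the graph of $2+\psi$ preserves area, has uniformly bounded derivatives, and maps $U_r$ into $U_{2r}$. Define

$$q(x)=\begin{cases}\theta(x)\,|w_1(x)-w_1(x^*)|,&x\in U_r,\ x_2>2+\psi(x_1),\\0,&\text{otherwise}.\end{cases}$$

The jump of $q$ across the graph is $\theta|[w_1]|$. It vanishes for $x_1<1$, where there is no crack. Hence $q\in H^1_\Gamma(\Omega_{\gamma^\psi})$ and $\|q\|\le C$.

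Set $z=w+tq\,e_2$. Since $|\varphi'-\psi'|\le t\theta$ on $\gamma^\psi$, (10) gives

$$[z_2]-\psi'[z_1]\ge(\varphi'-\psi')[w_1]+t\theta|[w_1]|\ge0.$$

Also $z=u^\varphi$ outside $U_r$, and in particular on $\omega$ and on $B$. Thus $z\in K^\psi$ and $g(z)=G(\varphi)$. By (10), $\Pi(z)\le\Pi(u^\psi)+Ct$, so (4) yields $\|z-u^\psi\|\le C\sqrt t$. The lemma follows because $g$ is Lipschitz continuous on bounded sets. □

**Theorem 5.1** *Under the assumptions of this section, $G$ attains its maximum on $\Theta$.*

*Proof* The embedding $H_0^2(1,2)\subset C^1[1,2]$ is compact, so $\Theta$ is compact in $C^1[1,2]$. By Lemma 5.1, $G$ is continuous in this topology. □

**Remark 5.1** In [6, Lemma 5.1], nonpenetration is restored by a term which, for two general shapes, takes the form $\theta(\psi'-\varphi')w_1e_2$. Its gradient contains $\psi''-\varphi''$, which need not tend to zero in $L^2$ when the shapes converge only weakly in $H^2$. The estimate of $q$ involves no second derivatives of the shapes.

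## 6 Optimal Shape of an Elastic Inclusion

Here the admissible set does not move, and no comparison function is needed. The argument below is that of [6, Theorem 6.1], with the weak limits omitted.

Let $\gamma$, $B$ and $\eta$ be as in Sect. 4. The inclusions $\omega^\xi$ are described as in Sect. 3, except that now $\xi\in\Xi\subset H_0^1(0,1)$ and the boundaries need not be of class $C^1$. Let $A^1,A^2\in C^1(\bar\Omega)$ be symmetric, uniformly positive definite elasticity tensors. Put $A^\xi=A^2$ in $\omega^\xi$ and $A^\xi=A^1$ elsewhere. The displacement $u^\xi$ solves (2), with $A$ replaced by $A^\xi$ and $K$ replaced by

$$M=\{v\in H^1_\Gamma(\Omega_\gamma)^2\mid[v]\cdot\nu\ge0\text{ on }\gamma\}.$$

The derivative $E(\xi)$ of the energy with respect to the crack length is computed as in Remark 4.2. It is given by (9), with $\sigma=A^1\varepsilon$ and with the first term of the integrand replaced by $\frac12(a^1_{ijkl}\eta)_{,1}\varepsilon_{kl}(v)\varepsilon_{ij}(v)$. In particular, it is a fixed continuous function of $u^\xi$.

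**Theorem 6.1** *If $\Xi\subset H_0^1(0,1)$ is nonempty, bounded and weakly closed, then $E$ attains its maximum on $\Xi$.*

*Proof* Let $\xi,\zeta\in\Xi$ and $h=u^\zeta-u^\xi$. Testing each variational inequality with the other solution and adding, we obtain

$$\int_{\Omega_\gamma}A^\zeta\varepsilon(h):\varepsilon(h)\le\int_{\Omega_\gamma}(A^\xi-A^\zeta)\varepsilon(u^\xi):\varepsilon(h).$$

The tensors differ only on the set $S$ between the two graphs, whose area is at most $\|\xi-\zeta\|_\infty$. By the Korn and Cauchy–Schwarz inequalities,

$$\|h\|^2\le C\int_S|\varepsilon(u^\xi)|^2.$$

For fixed $\xi$, the right side tends to zero as $\zeta\to\xi$ uniformly. So $E$ is continuous on $\Xi$, which is compact in $C[0,1]$. □

## 7 Concluding Remarks

For rigid inclusions and for cracks, the existence theorems of [6] follow from one observation: the solution of lower energy can be made admissible for a neighboring shape at a cost proportional to the distance between the shapes. Strong convexity turns this into a local Hölder estimate for the energy release rate, and compactness is needed only for the set of controls. We have not considered inclusions which reach the growing crack tip. Optimality conditions would require finer information than these estimates provide.
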